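\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\large\bf A sharp threshold for partial correlations in sparse random\\ palindromic Ising models with random signs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:} In Ising models without main effects, missing edges show as zero partial correlations if the graph is a hollow tree. We determine how far this extends to random graphs with $n$ nodes and fixed mean degree $d$. The hyperbolic tangents $\tau$ of the interactions are independent, have a common symmetric distribution and are bounded away from $0$ and $\pm1$. If $d\,\EE\tau^2<1$, then with probability tending to one the squared partial correlations of all uncoupled pairs sum to at most $n^{-1+o(1)}$, and thresholding the partial correlations gives the graph without any error. If $d\,\EE\tau^2>1$, then for $n$ outside a set of density zero, every threshold misclassifies a number of pairs that is, in probability, at least of order $n$. The boundary is the spin-glass threshold. The negative part rests on a proof that, beyond this threshold and for the same $n$, the distribution is not a mixture of two mirror-image states with nearly uncorrelated variables.\\[2mm]
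\noindent{\bf Keywords:} Concentration graph; Hollow tree; Linear regression; Palindromic distribution; Partial correlation; Random graph; Replica symmetry breaking; Viana--Bray model.}

\subsection*{1 Introduction}

Udny Yule gave partial correlations their present notation in 1907. Sixty-five years later, Dempster (1972) turned their vanishing into a class of Gaussian models. It has since become common to draw a graph by inverting a correlation matrix and keeping the large entries, also for binary variables, although a zero partial correlation and a conditional independence are then different things.

Exact justifications came late. Loh and Wainwright (2013) gave one for graphs whose cliques are attached to each other at single nodes. Wermuth and Marchetti (2017) considered palindromic Ising models, that is those without main effects. They proved that missing edges show as zero partial correlations for hollow trees, the graphs assembled from edges and cycles along single nodes or edges.

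Three paths are enough to destroy this property. Let two uncoupled nodes be joined by disjoint paths of two edges each, and let each interaction have hyperbolic tangent $1/2$. Equation \eqref{elim} below gives for the two nodes:
\begin{center}\small
\begin{tabular}{lccc}\hline
number of paths & 1 & 2 & 3\\ \hline
simple correlation & $1/4$ & $8/17$ & $49/76$\\
entry of the inverse correlation matrix & $0$ & $0$ & $-304/3375$\\ \hline
\end{tabular}
\end{center}
A large network is rarely a hollow tree. A random graph with mean degree $d>1$, for instance, is typically not even planar. The question is therefore whether the spurious partial correlations generated by very many long paths stay negligible.

We answer it for random graphs with interactions of random sign, the model of Viana and Bray (1985). Let $\tau$ be the hyperbolic tangent of an interaction, assumed symmetric and bounded away from $0$ and $\pm1$, and put $\gamma=d\,\EE\tau^2$. For $\gamma<1$, the squares of the spurious partial correlations are negligible even when summed over all pairs, and the graph can be read off exactly; see Theorem \ref{below}. For $\gamma>1$, and a set of sizes $n$ of density one, a number of order $n$ of them stay away from zero and no threshold works; see Theorem \ref{above}. On both sides the graph looks locally like a tree. The case $\gamma=1$ is not treated.

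The closest earlier work is of three kinds. In statistical physics, the inverse correlation matrix of a tree serves as the Bethe approximation for other graphs; see Nguyen and Berg (2012) and Ricci-Tersenghi (2012). Meng, Obuchi and Kabashima (2021, 2023) study penalised linear regressions on tree-like graphs in the paramagnetic phase, working with the tree formula for the correlations. This work anticipates the direction of Theorem \ref{below}. Our bound concerns the exact correlations of the finite graph, with all its cycles, and all pairs at once.

In statistics, Anandkumar et al.\ (2012) recover random graphs by local tests under a condition of the type $d\max|\tau|<1$, which is stronger than $\gamma<1$. Bento and Montanari (2011) relate the failure of several simple methods to long-range correlations in models with positive interactions.

In probability, Guerra and Toninelli (2004) identified $\gamma=1$ as the boundary of the high-temperature region of the Viana--Bray model. Brennecke et al.\ (2024) obtained the correlation matrix of its counterpart on the complete graph at high temperature. We know of no earlier proof of a sharp threshold for recovering a sparse graph from partial correlations.

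Section 2 contains the definitions and two basic facts. In Section 3 we first derive two results which hold on arbitrary graphs, then state the two theorems and reduce them to three propositions on random graphs. Section 4 illustrates the threshold and Section 5 discusses what remains open. The three propositions are proved in the appendices.

\subsection*{2 Some terminology and results}

Let $X_1,\dots,X_n$ have levels $-1,1$ and be indexed by the node set $V$. They follow a palindromic Ising model if
\begin{equation}\label{model}
\Pr(X=\omega)=\frac{1}{2^nZ}\prod_{i<j}(1+\tau_{ij}\omega_i\omega_j),\qquad |\tau_{ij}|<1 .
\end{equation}
The log-linear interactions are $\tanh^{-1}\tau_{ij}$, but we call the $\tau_{ij}$ themselves interactions. The graph has an $ij$-edge if $\tau_{ij}\ne0$; otherwise $i$ and $j$ are uncoupled. The set of neighbours of a node $x$ is $N_x$, and $\Delta\ge1$ is a bound for all degrees.

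Expectation under \eqref{model} is written $\av{\cdot}$, and $X_A=\prod_{a\in A}X_a$. The correlation matrix is $\Sigma=(\rho_{ij})$ with $\rho_{ij}=\av{X_iX_j}$, and the concentration matrix is $K=\Sigma^{-1}=(k_{ij})$. The partial correlation given all remaining variables is
$$r_{ij}=-k_{ij}/(k_{ii}k_{jj})^{1/2}.$$
The linear regression of $X_i$ on all other variables has coefficients $-k_{ij}/k_{ii}$ and residual variance $1/k_{ii}$. In particular, $k_{ii}\ge1$ and $|r_{ij}|\le|k_{ij}|$. Thresholding at $u$ declares $ij$ to be an edge if $|r_{ij}|>u$.

The \emph{random model} $G_n$ is defined as follows. Fix $d>0$, numbers $0<\theta_0\le\theta_1<1$ and a distribution $\nu$ on $\{\theta_0\le|\tau|\le\theta_1\}$ which is symmetric about zero. Each pair of nodes is coupled with probability $d/n$ and each edge gets an interaction drawn from $\nu$, all independently. We use $\PP$ and $\EE$ for this randomness and put
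$$\gamma=d\int\tau^2\,\nu(d\tau).$$
`With high probability' means with $\PP$-probability tending to one. A bound $n^{a+o(1)}$ means that, for each $\varepsilon>0$, the bound $n^{a+\varepsilon}$ holds with high probability. Positive constants $c,C$ depend on $d$ and $\nu$ only, unless stated otherwise. In Propositions \ref{eigen} to \ref{gadget}, the graph is arbitrary, all $|\tau_{ij}|\le\theta_1$, and the constants depend on $\theta_1$ only.

We use two standard facts on random graphs; see Janson, \L uczak and Ruci\'nski (2000). With high probability the largest degree is $o(\log n)$, so that $C^\Delta=n^{o(1)}$. The number of components isomorphic to a given tree, divided by $n$, converges in probability to a positive constant.

The linearity of a regression on two neighbours, on which Wermuth and Marchetti (2017) build, is the first part of the following statement.

\begin{prop}\label{two}
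Let node $w$ have exactly two neighbours $i,j$, with interactions $s,s'$, and put $t=ss'$. Given all other variables, $X_w$ has mean and variance
\begin{equation}\label{meanvar}
\frac{s(1-s'^2)X_i+s'(1-s^2)X_j}{1-t^2},\qquad v_w=\frac{(1-s^2)(1-s'^2)}{(1+tX_iX_j)^2}.
\end{equation}
Marginalising over $X_w$ replaces its two factors in \eqref{model} by $1+tX_iX_j$. The new concentration matrix $K'$ differs from $K$ only in the entries with both indices in $\{i,j\}$, and
\begin{equation}\label{elim}
k_{ij}=k'_{ij}+t/(1+t^2-2t\rho_{ij}).
\end{equation}
\end{prop}

\begin{proof}
Summing over $X_w$ gives the new factor and the conditional mean $(sX_i+s'X_j)/(1+tX_iX_j)$, hence \eqref{meanvar}. As this mean is linear, row $w$ of $K$ vanishes outside $\{w,i,j\}$ and $k_{ww}=1/\av{v_w}$. Now use $k'_{ab}=k_{ab}-k_{aw}k_{wb}/k_{ww}$ and $(1+tX_iX_j)^{-1}=(1-tX_iX_j)/(1-t^2)$.
\end{proof}

\begin{prop}\label{eigen}
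With $\vartheta=(1-\theta_1)/(1+\theta_1)$, one has $k_{ii}\le\vartheta^{-|N_i|}$, and all eigenvalues of $\Sigma$ are at least $\vartheta^{\Delta}/(\Delta+1)$.
\end{prop}

\begin{proof}
Given the other variables, $X_i$ has variance $\cosh^{-2}(\sum_jX_j\tanh^{-1}\tau_{ij})\ge\vartheta^{|N_i|}$. This bounds the residual variance $1/k_{ii}$ from below. Next, split $V$ into $\Delta+1$ classes without inner edges. For a unit vector $v$, one class carries at least $1/(\Delta+1)$ of $\sum v_i^2$. Its variables are independent given the others, so the conditional variance of $v\T X$ is at least $\vartheta^\Delta/(\Delta+1)$.
\end{proof}

\subsection*{3 On the range of linear relations in large Ising models}

\subsubsection*{3.1 Regressions on the neighbours and on all variables}

Let $\av{\cdot}_x$ denote expectation in the model from which node $x$ and its edges are deleted. For a set $A\subseteq V\setminus\{x\}$ of odd size and $y\ne x$, define $u_x(A,y)=\av{X_AX_y}_x$ if $|A|\ge5$. For $A=\{a,b,c\}$ take instead the fourth cumulant
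\begin{align*}
u_x(A,y)=\av{X_aX_bX_cX_y}_x&-\av{X_aX_b}_x\av{X_cX_y}_x\\
&-\av{X_aX_c}_x\av{X_bX_y}_x-\av{X_bX_c}_x\av{X_aX_y}_x .
\end{align*}
Let $U_x$ be the sum of $u_x(A,y)^2$ over all $y\neq x$ and all $A\subseteq N_x$ of odd size at least three. A single cycle through $x$ makes two neighbours correlated, but contributes nothing to $U_x$ by itself. In this way the exactness for cycles enters the next bound.

\begin{prop}\label{local}
Let $\beta$ contain the coefficients in the linear regression of $X_x$ on all other variables. Let $\beta^0$ contain those in its regression on the neighbours only, completed by zeros. With $Y=(\beta-\beta^0)\T X$,
$$\av{Y^2}+\|\beta-\beta^0\|^2\le C^\Delta U_x .$$
\end{prop}

\begin{proof}
Write $\prod_{a\in N_x}(1+\tau_{xa}X_xX_a)=g_0+X_xg_1$, where $g_0$ is an even and $g_1$ an odd function of the neighbours. Then $(1-\theta_1)^\Delta\le g_0\le2^\Delta$ and $|g_1|\le g_0$. Put
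$$\zeta=X_x-(\beta^0)\T X,\qquad h=g_1-g_0\,(\beta^0)\T X .$$
For every $f$ not involving $X_x$,
\begin{equation}\label{cav}
\av{f}=\av{g_0f}_x/\av{g_0}_x,\qquad \av{\zeta f}=\av{hf}_x/\av{g_0}_x .
\end{equation}
As $(\beta^0)\T X$ has variance at most one, Proposition \ref{eigen} gives $\|\beta^0\|\le C^\Delta$. Hence $h=\sum_Ah_AX_A$, summed over the odd subsets of $N_x$, with $\sum h_A^2\le\max h^2\le C^\Delta$. By adding a suitable linear function of the neighbours to $h$, we get a function $\tilde h$ with
$$\av{\tilde hX_y}_x=\sum_{|A|\ge3}h_A\,u_x(A,y)\qquad\text{for all }y\ne x .$$

Let $P$ be the orthogonal projection on the linear functions in the deleted model, and $\|\cdot\|_x$ the corresponding norm. By Proposition \ref{eigen} and the Cauchy--Schwarz inequality,
$$\|P\tilde h\|_x^2\le C^\Delta\sum_y\av{\tilde hX_y}_x^2\le C^\Delta U_x .$$
By \eqref{cav}, $Ph$ is orthogonal to the neighbours, while $P\tilde h-Ph$ is a linear function of them. Therefore $\|Ph\|_x\le\|P\tilde h\|_x$.

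Finally, $\zeta-Y$ is the residual of the full regression and so is orthogonal to $Y$. Thus
$$\av{Y^2}=\av{\zeta Y}\le\|Ph\|_x\|Y\|_x/\av{g_0}_x\le C^\Delta\,U_x^{1/2}\av{Y^2}^{1/2}.$$
This bounds $\av{Y^2}$, and Proposition \ref{eigen} then bounds $\|\beta-\beta^0\|^2$.
\end{proof}

\subsubsection*{3.2 Partial correlations generated over an {\sf H}}

The next subgraph converts a distant dependence into a nearby spurious partial correlation. For integers $\ell,k\ge2$, an {\sf H} consists of two rails and a rung. The rails are paths of $2\ell$ edges, one from $a$ to $b$ with midpoint $i$, the other from $a'$ to $b'$ with midpoint $j$. The rung is a path of $k$ edges from $i$ to $j$. The four ends $a,b,a',b'$ are arbitrary nodes of the remaining graph, not necessarily distinct. All other nodes of the {\sf H} are distinct and have no further neighbours. In particular, $i$ and $j$ are uncoupled.

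\begin{prop}\label{gadget}
Let $\kappa,\kappa'$ and $t$ be the products of the interactions along the two rails and along the rung of an {\sf H}. Then
$$|r_{ij}|\ge\vartheta^3\,|t|\,\bigl\{\tfrac14|\kappa\kappa'|\,|\cov(X_aX_b,X_{a'}X_{b'})|-C|t|\bigr\}.$$
\end{prop}

\begin{proof}
Marginalise over the inner nodes of the rung, one at a time. By Proposition \ref{two}, the $ij$-concentration changes only in the last step, and $k_{ij}=k'_{ij}+t+O(t^2)$. Here $K'$ belongs to the model in which the rung is a single edge with interaction $t$.

Let an index $0$ refer to the model without this edge. With $M=\av{X_iX_j\,XX\T}_0$,
$$K'=(1+t\av{X_iX_j}_0)(\Sigma_0+tM)^{-1}.$$
Both $\Sigma_0+M$ and $\Sigma_0-M$ are positive semidefinite, so $K_0^{1/2}MK_0^{1/2}$ has norm at most one. In the model without the edge, $i$ and $j$ have two neighbours each. Hence $(K_0)_{ij}=0$, and $(K_0)_{ii},(K_0)_{jj}\le\vartheta^{-2}$. The geometric series for the inverse now gives
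$$k'_{ij}=-t\,(K_0MK_0)_{ij}+O(t^2).$$
Further, $(K_0X)_i=\xi_i/\av{v_i}_0$, where $\xi_i$ is $X_i$ minus its conditional mean and $v_i$ is its conditional variance in that model. Since $X_i$ and $X_j$ are conditionally independent there, $\av{\xi_iX_i\,\xi_jX_j}_0=\av{v_iv_j}_0$. Altogether,
\begin{equation}\label{covv}
k_{ij}=-t\,\frac{\cov_0(v_i,v_j)}{\av{v_i}_0\av{v_j}_0}+O(t^2).
\end{equation}

Now condition on the variables of the remaining graph, which makes the two rails independent. Put $\psi=X_aX_b$ and $\psi'=X_{a'}X_{b'}$. Let $q$ be the product of the two rail interactions at $i$ and let $\chi$ be the product of the two variables next to $i$ on the rail. The conditional probabilities of $\chi$ are proportional to $(1+q\chi)(1+\kappa\chi\psi/q)$, and $v_i$ is a constant multiple of $(1+q\chi)^{-2}$. So the conditional mean of $v_i$ is a constant multiple of $(1-\kappa\psi)/(1+\kappa\psi)$, hence of $1+\kappa^2-2\kappa\psi$. The same holds for $j$, and the ratio in \eqref{covv} equals
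$$\frac{4\kappa\kappa'\,\cov_0(\psi,\psi')}{(1+\kappa^2-2\kappa\av{\psi}_0)(1+\kappa'^2-2\kappa'\av{\psi'}_0)} .$$
The denominator is positive and at most $16$. Since $\cov_0(\psi,\psi')=\cov(\psi,\psi')+O(t)$ and $k_{ii},k_{jj}\le\vartheta^{-3}$, the claim follows.
\end{proof}

\subsubsection*{3.3 Random Ising models below the threshold}

Besides $U_x$, we need to control the dependences among the neighbours of $x$. Put
$$R_x=U_x+\sum_{p\ne p'}\av{X_p}_x^2\av{X_{p'}}_x^2+\sum_B\av{X_B}_x^2,$$
where $p,p'$ run over the two-node subsets of $N_x$, and $B$ over its subsets of even size at least four. The following is proved in App.~A.

\begin{prop}\label{moments}
In the random model with $\gamma<1$, one has $\sum_xR_x\le n^{-1+o(1)}$.
\end{prop}

\begin{thm}\label{below}
Consider the random model of Section 2 with $\gamma<1$, and let $\varepsilon>0$. With high probability,
\begin{enumerate}
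\item[(1)] the sum of $k_{ij}^2$ over all uncoupled pairs, and hence the sum of $r_{ij}^2$, is at most $n^{-1+\varepsilon}$;
\item[(2)] for every edge, $r_{ij}$ has the sign of $\tau_{ij}$ and $|r_{ij}|\ge1/\log n$.
\end{enumerate}
In particular, thresholding at $1/(2\log n)$ gives exactly the graph with high probability.
\end{thm}

\begin{proof}
For $y$ not coupled to $x$ we have $k_{xy}=-k_{xx}(\beta_y-\beta^0_y)$. So (1) follows from Propositions \ref{eigen}, \ref{local} and \ref{moments}.

For (2), all estimates are uniform in $x$. If $x$ has at least two neighbours, let $\{a,b\}$ be a pair of them for which $s=\av{X_aX_b}_x$ is largest in absolute value. Every other nonempty $B\subseteq N_x$ has $\av{X_B}_x^4\le R_x\le n^{-1+o(1)}$. These moments determine the distribution of the neighbours in the deleted model.

It follows that the joint distribution of $X_x$ and its neighbours is within $n^{-1/4+o(1)}$, in total variation, of a small Ising model. This is the star at $x$ with one added $ab$-edge of interaction $s$, or just the star if $x$ has fewer than two neighbours. By Proposition \ref{eigen}, the inverses of the two correlation matrices also differ by at most $n^{-1/4+o(1)}$. Row $x$ of the first inverse is $(1,-\beta^0)/\av{\zeta^2}$, while row $x$ of $K$ is $(1,-\beta)/(\av{\zeta^2}-\av{Y^2})$. By Proposition \ref{local}, the entries $k_{xx}$ and $k_{xy}$, $y\in N_x$, therefore agree up to $n^{-1/4+o(1)}$ with the concentrations $k^*$ of the small model.

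In the small model, a leaf $y$ satisfies $X_y=\tau_{xy}X_x+\xi_y$, where $\xi_y$ has variance $1-\tau_{xy}^2$ and is uncorrelated with all other variables. Each leaf thus adds $\tau_{xy}^2/(1-\tau_{xy}^2)$ to $k^*_{xx}$ and leaves the other concentrations of the triangle unchanged. With $T=\tau_{xa}\tau_{xb}s$, equation \eqref{meanvar} gives for the triangle
$$\av{v_x}=\frac{(1-\tau_{xa}^2)(1-\tau_{xb}^2)}{1-\tau_{xa}^2\tau_{xb}^2}\cdot\frac{1-T}{1+T}.$$
Consequently $k^*_{xx}\le C\Delta$ and
$$-k^*_{xy}=\frac{\tau_{xy}}{1-\tau_{xy}^2}\ \text{ for a leaf }y,\qquad -k^*_{xy}=\frac{\tau_{xy}}{1-\tau_{xy}^2}\cdot\frac{1+T}{1-T}\ \text{ for }y\in\{a,b\}.$$
As $|T|\le\theta_1^2$, every edge has the stated sign and $|r_{xy}|\ge c/\Delta$, where $\Delta=o(\log n)$.
\end{proof}

An observed correlation matrix needs at least $n$ observations to be invertible. Slightly more are enough for recovery.

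\begin{coro}
In the random model with $\gamma<1$, let $\hat\Sigma$ be the average of $XX\T$ over $m\ge n^{1+\varepsilon}$ independent observations, for a fixed $\varepsilon>0$. Thresholding the partial correlations of $\hat\Sigma$ at $1/(2\log n)$ gives exactly the graph with probability tending to one.
\end{coro}

\begin{proof}
The matrices $K^{1/2}XX\T K^{1/2}$ are positive semidefinite with mean $I$. Their norm is at most $b=n^{1+o(1)}$ by Proposition \ref{eigen}. By the matrix Chernoff bound of Tropp (2012, Theorem 1.1), their average differs from $I$ by more than $\delta\in(0,1)$ in norm with probability at most $2n\exp\{-m\delta^2/(3b)\}$. Take $\delta=n^{-\varepsilon/3}$. Outside this event, $|\hat k_{ij}-k_{ij}|\le2\delta(k_{ii}k_{jj})^{1/2}$ for all $i,j$. So every partial correlation is estimated to within $O(\delta)$.
\end{proof}

\subsubsection*{3.4 Random Ising models above the threshold}

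Proposition \ref{gadget} points to the quantity
$$D_n=n^{-4}\sum_{a,b,a',b'}\cov(X_aX_b,X_{a'}X_{b'})^2 .$$
It is small if most variables are nearly uncorrelated, or become so after multiplication by one common random sign. Its failure to vanish is known in physics as replica symmetry breaking. The first of the next two propositions is proved in App.~B, the second in Apps.~C and D.

\begin{prop}\label{many}
In the random model, for each $\delta>0$ there is an $\varepsilon>0$ such that, with high probability, either $D_n<\delta$ or at least $\varepsilon n$ uncoupled pairs have $|r_{ij}|\ge\varepsilon$.
\end{prop}

\begin{prop}\label{rsb}
In the random model with $\gamma>1$, there is a set $\mathcal N$ of positive integers, of natural density one, such that
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty,\ n\in\mathcal N}\PP(D_n<\delta)=0 .$$
\end{prop}

\begin{thm}\label{above}
Consider the random model of Section 2 with $\gamma>1$. There is a set $\mathcal N$ of density one with the following property. For each $\eta>0$ there is an $\varepsilon>0$ such that, for all large $n\in\mathcal N$, with probability at least $1-\eta$,
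\begin{enumerate}
\item[(1)] at least $\varepsilon n$ uncoupled pairs have $|r_{ij}|\ge\varepsilon$;
\item[(2)] every threshold misclassifies at least $\varepsilon n$ pairs.
\end{enumerate}
In particular, the probability that some threshold gives the graph tends to zero along $\mathcal N$.
\end{thm}

\begin{proof}
Propositions \ref{many} and \ref{rsb} give (1) with some $\varepsilon_1$. Every threshold below $\varepsilon_1$ then declares at least $\varepsilon_1n$ false edges.

In a component which is a star with $s$ leaves, the centre has $k_{xx}\ge s\theta_0^2$, and each edge has $|k_{xy}|\le1/(1-\theta_1^2)$. For a large fixed $s$, these edges have $|r_{xy}|<\varepsilon_1$. With high probability there are at least $\varepsilon_2n$ such components, for some $\varepsilon_2>0$. Every threshold of at least $\varepsilon_1$ misses their edges. Take $\varepsilon=\min(\varepsilon_1,\varepsilon_2)$.
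\end{proof}

\subsection*{4 Ising models with interactions of equal strength}

Let each interaction be $\theta$ or $-\theta$, so that the conditional odds-ratio of each edge is $\{(1+\theta)/(1-\theta)\}^2$ or its reciprocal. The usual condition for the decay of dependences under arbitrary values of the distant variables is $\theta<1/d$. The threshold of Theorems \ref{below} and \ref{above} is $\theta=1/\sqrt d$. The table shows the corresponding odds-ratios.
\begin{center}\small
\begin{tabular}{lccc}\hline
mean degree $d$ & 4 & 9 & 25\\ \hline
odds-ratio at $\theta=1/d$ & 2.78 & 1.56 & 1.17\\
odds-ratio at $\theta=1/\sqrt d$ & 9.00 & 4.00 & 2.25\\ \hline
\end{tabular}
\end{center}
For $d=4$ and odds-ratios $8$ and $1/8$, a single matrix inversion thus gives every edge of a sufficiently large graph, with high probability. For odds-ratios $10$ and $1/10$ on the same graph, Theorem \ref{above} applies instead. Both statements are asymptotic, and the constant $\varepsilon$ which our proof provides in Theorem \ref{above} is very small.

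\subsection*{5 Discussion}

For hollow trees, the graph alone makes the partial correlations of uncoupled pairs vanish. In the random models considered here, the deciding quantity is $\gamma$. Below $\gamma=1$, the regressions on three or more neighbours are still nonlinear, but their nonlinear parts are almost uncorrelated with all other variables. Above it, the conditional variances at different nodes fluctuate together, because they depend on a common state of the whole system. Equation \eqref{covv} shows how this produces a partial correlation.

The failure is one of the linear method. The correlations are the mean parameters of the exponential family \eqref{model}, so they determine the graph for every $\gamma$. Methods based on logit regressions or on higher moments need no restriction of this type; see Klivans and Meka (2017) and Jayakumar et al.\ (2026).

Three questions remain open. The first is the behaviour at $\gamma=1$. The second is whether Theorem \ref{above} holds for all large $n$. We expect so, since the exceptional sizes come only from one averaging step in App.~D. The third concerns main effects and asymmetric distributions $\nu$, which our proofs do not cover.

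\subsection*{Appendix A: Proof of Proposition \ref{moments}}

Let $\gamma<1$. For a set $F$ of node pairs, let $\tau^F$ be the product of their interactions and $\partial F$ the set of nodes of odd degree in $F$. Expanding \eqref{model} in the model without $x$ gives
$$\av{X_B}_x=W_B/W_\emptyset,\qquad W_B=\sum_{\partial F=B}\tau^F .$$
The $\tau_{ij}$, zeros included, are independent and symmetric with $\EE\tau_{ij}^4\le\EE\tau_{ij}^2=\gamma/n$. So the $\tau^F$ are orthogonal. The first two steps below follow Aizenman, Lebowitz and Ruelle (1987).

\medskip\noindent{\bf\em Second moments.} If $|B|=2k$, each $F$ with $\partial F=B$ is an edge-disjoint union of cycles and of $k$ paths which pair off $B$. Give each edge the weight $z/n$, where $z<1$. The paths between two given nodes have total weight at most $z/\{n(1-z)\}$. The sets of cycles have total weight at most $\exp\sum_lz^l/(2l)=(1-z)^{-1/2}$. Hence
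\begin{equation}\label{paths}
\sum_{\partial F=B}(z/n)^{|F|}\le(1-z)^{-1/2}\,(2k-1)!!\,\Bigl\{\frac{z}{n(1-z)}\Bigr\}^k .
\end{equation}
With $z=\gamma$, this gives $\EE W_B^2\le(Ck/n)^k$ for $k\ge1$.

Let $W_B^{(l)}$ be the part of $W_B$ with $|F|=l$. With $z=\gamma^{1/2}$, we get $\EE(W_B^{(l)})^2\le C\gamma^{l/2}$ for $|B|\le4$. By Chebyshev's inequality, with high probability,
\begin{equation}\label{tail}
|W_B^{(l)}|\le n^3\gamma^{l/8}\qquad\text{for all }x,\text{ all }|B|\le4\text{ and all }l .
\end{equation}

\medskip\noindent{\bf\em The normalising constant.} We show that $1/Z$ is bounded in probability. Fix $L$, and let $Z_L$ be the sum of $\tau^F$ over the node-disjoint unions $F$ of cycles of length at most $L$. Any other $F$ with $\partial F=\emptyset$ has more than $L$ edges, or has at most $L$ edges and fewer nodes than edges. So \eqref{paths} gives
$$\EE(Z-Z_L)^2\le C\gamma^{L/2}+O_L(1/n).$$
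With high probability, the cycles $F$ of length at most $L$ in the graph are node-disjoint. Then $Z_L=\prod_F(1+\tau^F)$ and
$$\log Z_L\ge\sum_F\tau^F-C\sum_F(\tau^F)^2 .$$
The second moment of the first sum and the mean of the second are at most $\sum_l\gamma^l/(2l)$, for all $L$ and $n$. Given $\eta>0$, there is thus a $\delta>0$, independent of $L$, with $\limsup_n\PP(Z_L<2\delta)\le\eta$. Taking $L$ large gives $\limsup_n\PP(Z<\delta)\le2\eta$.

Since $Z=W_\emptyset\av{g_0}_x\le2^\Delta W_\emptyset$, we conclude that $W_\emptyset\ge n^{-o(1)}$ for all $x$ simultaneously.

\medskip\noindent{\bf\em Products of two sums.} We need to bound two kinds of polynomial in the $\tau_{ij}$. For distinct two-node sets $p,p'$ and for distinct nodes $a,b,c,y$, they are
$$Q_2=W_pW_{p'},\qquad Q_3=W_\emptyset W_{abcy}-W_{ab}W_{cy}-W_{ac}W_{by}-W_{bc}W_{ay}.$$
Call the three or four nodes involved terminals. Let $\bar Q_2,\bar Q_3$ be the parts of total degree at most $L=\lceil C\log n\rceil$. If $C$ is large enough, \eqref{tail} implies that all discarded parts are at most $n^{-10}$ in absolute value. We claim that
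\begin{equation}\label{products}
\EE\bar Q_2^2\le Cn^{-2},\qquad\EE\bar Q_3^2\le Cn^{-3}.
\end{equation}

Both polynomials are signed sums of terms $\tau^F\tau^{F'}$. Now $Q_3$ is $W_\emptyset^2$ times a joint cumulant. It therefore vanishes identically when the interactions are restricted to a graph which does not connect all four terminals. So the terms for which $F\cup F'$ does not connect them cancel, monomial by monomial, and we omit these terms.

For an edge set $H$, define its excess as $|H|$ minus the number of its non-terminal nodes. Let $\mathrm{cyc}(H)$ be the number of its independent cycles. On squaring, we get terms indexed by $F_1,\dots,F_4$, with union $H$. Such a term has mean zero unless each edge of $H$ lies in an even number of the $F_i$. In that case $|H|\le L$, the mean is at most $(\gamma/n)^{|H|}$, and $F_4$ is determined by $F_1,F_2,F_3$. Given $H$ and the sets $\partial F_i$, there are at most $8^{\mathrm{cyc}(H)}$ such terms.

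Each non-terminal node of $H$ has degree at least two. So a component without terminals has nonnegative excess, and a component with $s$ terminals has excess at least $s-1$. It follows that $H$ has excess at least $2$ for $\bar Q_2$ and at least $3$ for $\bar Q_3$.

It remains to sum $8^{\mathrm{cyc}(H)}(\gamma/n)^{|H|}$ over the sets $H$ of a given excess $j\le L$. The components which are cycles without terminals contribute a factor of at most $\exp\sum_l8\gamma^l/(2l)=(1-\gamma)^{-4}$. In the rest of $H$, let $s$ non-terminal nodes have degree at least three. Adding up the degrees shows that $s\le2j$. This rest consists of $s+j$ chains, possibly closed, which end at these $s$ nodes or at terminals and whose inner nodes have degree two. It has at most $3j$ independent cycles. Its total contribution is therefore at most
$$8^{3j}\sum_{s\le2j}n^s\Bigl\{\frac{(s+4)^2\gamma}{n(1-\gamma)}\Bigr\}^{s+j}\le(Cj^6/n)^j .$$
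Summing over $2\le j\le L$, or over $3\le j\le L$, proves \eqref{products}.

\medskip\noindent{\bf\em Conclusion.} For $A=\{a,b,c\}$, one has $u_x(A,a)=-2\av{X_aX_b}_x\av{X_aX_c}_x$. Hence each term of $R_x$ is, up to a bounded factor, of the form $Q_2^2/W_\emptyset^4$, $Q_3^2/W_\emptyset^4$ or $W_B^2/W_\emptyset^2$. The denominators cost a factor $n^{o(1)}$. Replacing $Q_2,Q_3$ by $\bar Q_2,\bar Q_3$ costs a factor of two and a negligible additive error, as there are $O(n^5)$ such terms in all.

The set $N_x$ is independent of the deleted model, and the expected number of its subsets of size $s$ is at most $d^s/s!$. So, for a given $x$, the numerators have the following expected sums.
\begin{itemize}
\item The terms $\bar Q_2^2$ give $O(n^{-2})$.
\item The terms $\bar Q_3^2$, summed also over $y$, give $O(n\cdot n^{-3})$.
\item The sets $A$ of size $2k-1\ge5$, with $y$ inside or outside $A$, give at most
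$$\sum_{k\ge3}\frac{d^{2k-1}}{(2k-1)!}\bigl\{n(Ck/n)^k+2k(Ck/n)^{k-1}\bigr\}=O(n^{-2}).$$
\item The sets $B$ of size $2k\ge4$ give at most $\sum_{k\ge2}d^{2k}(Ck/n)^k/(2k)!=O(n^{-2})$.
\end{itemize}
Summing over $x$ and applying Markov's inequality completes the proof. \qed

\subsection*{Appendix B: Proof of Proposition \ref{many}}

We may assume $\delta\le1$. Choose $\ell\ge2$ with $60\,\theta_1^{2\ell}\le\delta^2/4096$. Then choose $k\ge2$ with $C\theta_1^k\le\theta_0^{4\ell}\delta^{1/2}/16$, where $C$ is the constant of Proposition \ref{gadget}.

Let $V_0$ consist of the first $\lfloor\delta n/32\rfloor$ nodes. Consider the {\sf H}s whose four ends lie outside $V_0$ and whose other nodes lie in $V_0$. Each comes from a tree component of a fixed shape in the graph on $V_0$, such that each of the four leaves has exactly one edge out of $V_0$ and the other nodes have none. These conditions on outgoing edges hold independently for different components, with probability bounded away from zero. So, with high probability, the number $m$ of these {\sf H}s is at least $c_\delta n$ for some $c_\delta>0$.

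Condition on everything, including all interaction values, except the positions of the $4m$ ends. These positions are then independent and uniform on $V\setminus V_0$. Let $\mu_0$ be the Ising distribution on the graph from which the {\sf H}s, apart from their ends, are deleted. It does not depend on the positions. Let $\mu$ be the marginal distribution of the same variables in the full model.

Summing out one {\sf H} gives a factor equal to $1$ plus seven terms, one for each nonempty even subset of its four ends. Each term contains at least two half-rails and so is at most $\theta_1^{2\ell}$ in absolute value. Hence
\begin{equation}\label{tilt}
\mu\le\Bigl(\frac{1+7\theta_1^{2\ell}}{1-7\theta_1^{2\ell}}\Bigr)^m\mu_0\le\exp(15\,\theta_1^{2\ell}m)\,\mu_0 .
\end{equation}

For four level combinations $\omega^1,\dots,\omega^4$, define
$$f(a,b,a',b')=(\omega^1_a\omega^1_b-\omega^2_a\omega^2_b)\,\omega^1_{a'}\omega^1_{b'}\,(\omega^3_a\omega^3_b-\omega^4_a\omega^4_b)\,\omega^3_{a'}\omega^3_{b'} .$$
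Then $|f|\le4$, and the mean of $f$ under $\mu^{\otimes4}$ is $\cov(X_aX_b,X_{a'}X_{b'})^2$. Call $(\omega^1,\dots,\omega^4)$ bad if the average of $f$ over the ends of the $m$ {\sf H}s is more than $\delta/8$ below its average over $(V\setminus V_0)^4$. By Hoeffding's inequality, a fixed quadruple is bad with probability at most $\exp(-m\delta^2/2048)$. By \eqref{tilt}, the expected $\mu^{\otimes4}$-measure of the bad quadruples is then at most $\exp(-m\delta^2/4096)$.

The average of the squared covariances over $(V\setminus V_0)^4$ is at least $D_n-\delta/8$. So, with high probability, their average over the {\sf H}s is at least $D_n-\delta/2$. If $D_n\ge\delta$, then at least $\delta m/4$ of the {\sf H}s have a squared covariance of at least $\delta/4$. For each of them, Proposition \ref{gadget} gives
$$|r_{ij}|\ge\vartheta^3\theta_0^{k+4\ell}\delta^{1/2}/16 .$$
This proves the claim. \qed

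\subsection*{Appendix C: On bounds for the normalising constant}

Put $\varphi(n)=\EE\log Z$ for $G_n$, and $\Phi=\limsup\varphi(n)/n$. One edge changes $\log Z$ by at most $-\log(1-\theta_1)$, so $\Phi$ is finite.

A \emph{trial state} consists of probabilities $w_\alpha$ on a countable set and of the distribution of a random vector $m=(m^\alpha)$ with entries in $[-1,1]$. Its node factor and its edge factor are
$$S^\alpha=\frac12\sum_{s=\pm1}\prod_{a=1}^{J}(1+s\tau_am_a^\alpha),\qquad B^\alpha=1+\tau m^\alpha m'^\alpha .$$
Here $J$ is Poisson with mean $d$, the $\tau$'s are drawn from $\nu$, the $m$'s are copies of $m$, and all are independent. With independent copies of these factors and an independent Poisson variable $J'$ of mean $dN/2$, put
$$\Psi_N=\EE\log\sum_\alpha w_\alpha\prod_{i\le N}S_i^\alpha-\EE\log\sum_\alpha w_\alpha\prod_{j\le J'}B_j^\alpha .$$
The next bound is due to Franz and Leone (2003) and Panchenko and Talagrand (2004); for general trial states see De Sanctis (2004). We include its short proof.

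\begin{lem}\label{interp}
For every trial state and every $N\ge d$, one has $\varphi(N)\le\Psi_N+C$.
\end{lem}

\begin{proof}
For $0\le u\le1$, give $(\omega,\alpha)$, with $\omega\in\{-1,1\}^N$, the weight $2^{-N}w_\alpha$ times independent factors of the three types
$$1+\tau\omega_I\omega_{I'},\qquad1+\tau\omega_Im^\alpha,\qquad1+\tau m^\alpha m'^\alpha .$$
The nodes $I,I'$ are independent and uniform. The numbers of factors are Poisson with means $udN/2$, $(1-u)dN$ and $udN/2$. Let $\phi(u)$ be the expected logarithm of the total weight. Then $\phi(0)$ is the first term of $\Psi_N$.

At $u=1$, the factors of the first type form a multigraph which can be coupled with $G_N$ so that the two differ in $O(1)$ edges on average. Therefore $\phi(1)-\phi(0)=\varphi(N)-\Psi_N+O(1)$.

Differentiate the Poisson means, expand the logarithms and use the symmetry of $\nu$. This gives
$$\phi'(u)=-\frac{dN}{2}\sum_{k=2,4,\dots}\frac{\int\tau^k\,\nu(d\tau)}{k}\;\EE\Bigl\langle\Bigl(\frac1N\sum_i\omega_i^1\cdots\omega_i^k-\EE_m\,m^{\alpha_1}\cdots m^{\alpha_k}\Bigr)^2\Bigr\rangle\le0,$$
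where the brackets average over $k$ independent draws $(\omega^l,\alpha_l)$ from the normalised weights.
\end{proof}

Let $\pi$ be a symmetric distribution on $[-1,1]$. For the trial state with a single $\alpha$ and $m\sim\pi$, we have $\Psi_N=N\mathcal P(\pi)$, where
$$\mathcal P(\pi)=\EE\log S-\tfrac d2\,\EE\log B .$$
Thus $\Phi\le\mathcal P(\pi)$. Let $\mathcal T\pi$ be the distribution of $\tanh\sum_{a\le J}\tanh^{-1}(\tau_am_a)$ for independent $m_a\sim\pi$. We show that no fixed point of $\mathcal T$ attains $\Phi$. The plan of improving such a value by a two-level trial state is that of Toninelli (2002) for the complete graph. Here the improvement comes from the evenness of $S$.

\begin{lem}\label{gap}
If $\gamma>1$, there is a $g>0$ such that $\mathcal P(\pi)\ge\Phi+g$ for every symmetric $\pi$ with $\mathcal T\pi=\pi$.
\end{lem}

\begin{proof}
Both $\mathcal P$ and $\mathcal T$ are weakly continuous, so the fixed points form a compact set. It is therefore enough to show that $\mathcal P(\pi)>\Phi$ for each of them.

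The point mass at zero has $\mathcal P=0$. For $m=\pm\varepsilon$, a Taylor expansion gives
$$\EE\log S=-\gamma^2\varepsilon^4/4+O(\varepsilon^6),\qquad\tfrac d2\,\EE\log B=-\gamma\varepsilon^4/4+O(\varepsilon^6).$$
Hence $\Phi<0$ when $\gamma>1$.

Now let $\pi$ be any other fixed point. Take $m^\alpha=m\,s^\alpha$, with $m\sim\pi$ and independent fair signs $s^\alpha$. Let the $w_\alpha$ be Poisson--Dirichlet weights with parameter $z\in(0,1)$. For independent copies $Y^\alpha$ of a variable $Y$ bounded away from $0$ and $\infty$, independent of the weights, one has
$$\EE\log\sum_\alpha w_\alpha Y^\alpha=z^{-1}\log\EE Y^z;$$
see Panchenko (2013, Section 2.2). Write $\EE'$ and $\var'$ for mean and variance over the signs only. Lemma \ref{interp}, averaged over the weights, yields
\begin{align}
\Phi&\le z^{-1}\bigl\{\EE\log\EE'S^z-\tfrac d2\,\EE\log\EE'B^z\bigr\}\nonumber\\
&=\mathcal P(\pi)+\tfrac z2\bigl\{\EE\,\var'\log S-\tfrac d2\,\EE\,\var'\log B\bigr\}+O(z^2).\label{onestep}
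\end{align}
The remainder is controlled by $|\log S|\le CJ$.

Expand $\log S=\sum_Ac_A\prod_{a\in A}s_a$ in the signs of its $J$ arguments. Only even sets $A$ occur, since $S$ is unchanged when all signs are switched. For each $a$,
$$S=S_{\setminus a}\,(1+\tau_am_as_a\,m_{\setminus a}),\qquad m_{\setminus a}=\tanh\sum_{b\ne a}\tanh^{-1}(\tau_bm_bs_b),$$
where $S_{\setminus a}$ does not involve $s_a$. So the variance of $\log S$ in $s_a$ alone is $\{\tanh^{-1}(\tau_am_am_{\setminus a})\}^2$. Averaged over the other signs, this variance is also $\sum_{A\ni a}c_A^2$.

Now sum over $a$ and take expectations. As $J$ is Poisson, the sum may be replaced by $d$ times one term in which the number of the other arguments is again Poisson with mean $d$. In that term, $m_{\setminus a}$ has distribution $\mathcal T\pi=\pi$. Therefore
$$\EE\sum_A|A|\,c_A^2=d\,\EE\{\tanh^{-1}(\tau mm')\}^2=d\,\EE\,\var'\log B .$$
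The last pair of braces in \eqref{onestep} thus contains
$$-\EE\sum_{|A|\ge4}(|A|/2-1)\,c_A^2 .$$

This is strictly negative. To see it, put $y_a=|\tanh^{-1}(\tau_am_a)|$ and choose $y>0$ in the support of their distribution. For $J=4$ and $y_1=\dots=y_4=y$,
$$|c_{\{1,2,3,4\}}|=\tfrac18\log\{\cosh^4(2y)/\cosh(4y)\}>0 .$$
By continuity, this coefficient is nonzero with positive probability. A small $z$ in \eqref{onestep} now gives $\Phi<\mathcal P(\pi)$.
\end{proof}

\subsection*{Appendix D: Proof of Proposition \ref{rsb}}

We use the cavity scheme of Aizenman, Sims and Starr (2003). The passage from small pairwise covariances to product moments and to fixed points follows ideas of Bapst and Coja-Oghlan (2016) and Coja-Oghlan and Perkins (2018).

\medskip\noindent{\bf\em The set $\mathcal N$.} An Ising model $G$ defines a trial state: $\alpha$ is a level combination, $w_\alpha$ its probability and $m^\alpha$ the level of a uniformly chosen node. Write $\Psi_N(G)$ for its value; $|\Psi_N(G)|\le CN$. For fixed $N$,
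\begin{equation}\label{increment}
\varphi(n+N)-\varphi(n)=\EE\Psi_N(G_n)+o(1).
\end{equation}
To see this, start from the random model on $n$ nodes with edge probability $d/(n+N)$. Its total variation distance from $G_n$ tends to zero. Up to errors of vanishing probability, one obtains $G_{n+N}$ from it by adding $N$ nodes, each with a Poisson number of uniform neighbours. In the same sense, one obtains $G_n$ by adding a Poisson number of uniform edges, with mean $dN/2$. The resulting changes of $\log Z$ give the two terms of $\Psi_N$. They are uniformly integrable, since each edge has a bounded effect.

Put $A_n=\varphi(n+1)-\varphi(n)$. We claim that $A_{n+1}-A_n\to0$. Condition $G_{n+1}$ on a uniformly chosen node being isolated. This multiplies its distribution by $I/\EE I$, where $I$ is the number of isolated nodes, and $I/\EE I\to1$ in $L^1$. Removing the isolated node changes $\Psi_1$ by $O(1/n)$ and leaves the random model on $n$ nodes with edge probability $d/(n+1)$. So $\EE\Psi_1(G_{n+1})-\EE\Psi_1(G_n)\to0$, and \eqref{increment} gives the claim.

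With Lemma \ref{interp}, it follows that for each fixed $N\ge d$,
\begin{equation}\label{slow}
NA_n=\EE\Psi_N(G_n)+o(1)\ge\varphi(N)-C+o(1).
\end{equation}
Hence $\liminf A_n\ge\Phi$. The Ces\`aro means of the $A_n$ are $\varphi(n)/n+o(1)$ and have upper limit $\Phi$. So the Ces\`aro means of $|A_n-\Phi|$ tend to zero. In particular $\varphi(n)/n\to\Phi$, and there is a set $\mathcal N$ of density one along which $A_n\to\Phi$.

\medskip\noindent{\bf\em Models with small $D_n$.} For a model $G$ on $n$ nodes, let $\Gamma=\Gamma(G)$ be the largest variance of $X\T MX/n$ over matrices with $\sum M_{ab}^2\le1$. The covariance matrix of the vector $(X_aX_b/n)_{a,b}$ has trace at most one, largest eigenvalue $\Gamma$, and sum of squared entries $D_n$. So $\Gamma^2\le D_n\le\Gamma$.

We construct a sign $s=s(X)$ such that
\begin{equation}\label{sign}
\var(s\,w\T X/\sqrt n)\le4\Gamma^{1/3}\qquad\text{for all unit vectors }w .
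\end{equation}
Let $\lambda\le1$ be the largest eigenvalue of $\Sigma/n$, with unit eigenvector $v$. If $\lambda\le\Gamma^{1/3}$, take $s=1$. Otherwise let $s=\pm1$ be the sign of $Y=v\T X/\sqrt n$. Then
$$\av{(s-Y/\sqrt\lambda)^2}\le\var(Y^2)/\lambda^2\le\Gamma/\lambda^2 .$$
The variable $L=w\T X/\sqrt n$ satisfies $|L|\le1$ and $\var(YL)\le\Gamma$. Thus $\var(sL)\le2\Gamma/\lambda+2\Gamma/\lambda^2$, which proves \eqref{sign}.

Put $m_i=\av{sX_i}$, and let $\pi_G$ be the symmetrised empirical distribution of the $m_i$. By \eqref{sign}, every function $f$ with $|f|\le1$ satisfies
$$n^{-1}\sum_i(\av{f\,sX_i}-\av{f}m_i)^2\le4\Gamma^{1/3}.$$
Apply this repeatedly. For even $k$ and independent uniform nodes $I_1,\dots,I_k$, the signs cancel and
\begin{equation}\label{factor}
\EE_I\bigl|\av{X_{I_1}\cdots X_{I_k}}-m_{I_1}\cdots m_{I_k}\bigr|\le2k\,\Gamma^{1/6}.
\end{equation}
Products of node and edge factors are even multilinear polynomials in the sampled variables. Given the number of edges involved, they are bounded away from zero and infinity. Consequently, for fixed $N$,
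\begin{equation}\label{rsvalue}
\Psi_N(G)-N\mathcal P(\pi_G)\to0\qquad\text{uniformly as }\Gamma(G)\to0 .
\end{equation}
Symmetrising has no effect here because $\nu$ is symmetric.

\medskip\noindent{\bf\em A stable event.} Suppose that Proposition \ref{rsb} fails for $\mathcal N$. Then, along a subsequence of $\mathcal N$, $\Gamma(G_n)$ converges in distribution to a limit with an atom of mass $p>0$ at zero. We stay on this subsequence. Choose $\delta_n\to0$, with $\delta_n\ge1/n$, so slowly that the event $\mathcal A=\{\Gamma(G_n)\le\delta_n\}$ has probability tending to $p$. Then also $\PP\{\Gamma(G_n)\le\delta_n^{1/4}\}\to p$.

Let $G'$ be $G_n$ without the nodes $n-1$ and $n$, and let $e$ be the number of edges removed; $e$ is bounded in probability. The two distributions of the remaining variables have a ratio between $C^{-e}$ and $C^e$. The two removed variables contribute at most $2/\sqrt n$ to $X\T MX/n$. So each of $\Gamma(G_n)$ and $\Gamma(G')$ is at most $C^{e+1}$ times the sum of the other and $1/n$. Put $\mathcal A'=\{\Gamma(G')\le\delta_n^{1/2}\}$. Up to events of vanishing probability,
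$$\mathcal A\subseteq\mathcal A'\subseteq\{\Gamma(G_n)\le\delta_n^{1/4}\},$$
so $\mathcal A$ and $\mathcal A'$ agree in the same sense. The event $\mathcal A$ is invariant under relabelling the nodes, whereas $\mathcal A'$ depends on $G'$ only.

\medskip\noindent{\bf\em The fixed-point equation.} Fix an even $k\ge2$. In $G_n$, put $Y_x=n^{-1}\sum_u\rho_{xu}^k$, and let $\bar Y$ be the average of the $Y_x$. Since $\sum_x(Y_x-\bar Y)=0$ and the nodes are exchangeable,
\begin{equation}\label{exch}
\EE\{1_{\mathcal A}(Y_{n-1}-\bar Y)(Y_n-\bar Y)\}=O(1/n).
\end{equation}

Given $G'$, the nodes $n-1$ and $n$ have asymptotically independent Poisson numbers of uniform neighbours. Write the correlations of $G_n$ as ratios of expectations in $G'$, using the functions $g_0,g_1$ of Section 3.1 for each of these two nodes. Let the $m_i$ and $\pi=\pi_{G'}$ belong to $G'$. On $\mathcal A'$, equation \eqref{factor} shows that, for uniform nodes $u,v$ of $G'$ and $x\in\{n-1,n\}$,
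$$\rho_{uv}=m_um_v+o(1),\qquad\rho_{xu}=m_xm_u+o(1)$$
in probability, where $m_x=\tanh\sum_{a\in N_x}\tanh^{-1}(\tau_{xa}m_a)$. Given $G'$, the two variables $m_{n-1},m_n$ are asymptotically independent with distribution $\mathcal T\pi$.

Let $M_k$ denote the $k$th moment. Then $Y_x-\bar Y=M_k(\pi)\{m_x^k-M_k(\pi)\}+o(1)$ on $\mathcal A'$, and \eqref{exch} becomes
$$\EE\bigl[1_{\mathcal A'}\,M_k(\pi)^2\{M_k(\mathcal T\pi)-M_k(\pi)\}^2\bigr]\to0 .$$
A symmetric distribution on $[-1,1]$ is determined by its even moments. If one of them vanishes, it is the point mass at zero, which is a fixed point. So every subsequential limit of the conditional distribution of $\pi$ given $\mathcal A'$ is concentrated on the fixed points of $\mathcal T$.

\medskip\noindent{\bf\em Conclusion.} The model $G'$ is at vanishing total variation distance from $G_{n-2}$, and $A_{n-2}\to\Phi$. By \eqref{slow}, $\EE\Psi_N(G')/N\to\Phi$ for each fixed $N$. On $\mathcal A'$ we use \eqref{rsvalue} and Lemma \ref{gap}, and on its complement Lemma \ref{interp}. This gives
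$$\Phi\ge p\,(\Phi+g)+(1-p)\,\{\varphi(N)-C\}/N .$$
Letting $N\to\infty$ yields $pg\le0$, a contradiction. \qed

\subsection*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aizenman, M., Lebowitz, J.~L. and Ruelle, D. (1987). Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \textit{Comm. Math. Phys.}, \textbf{112}, 3--20.
\item Aizenman, M., Sims, R. and Starr, S.~L. (2003). Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \textit{Phys. Rev. B}, \textbf{68}, 214403.
\item Anandkumar, A., Tan, V.~Y.~F., Huang, F. and Willsky, A.~S. (2012). High-dimensional structure estimation in Ising models: local separation criterion. \textit{Ann. Statist.}, \textbf{40}, 1346--1375.
\item Bapst, V. and Coja-Oghlan, A. (2016). Harnessing the Bethe free energy. \textit{Random Struct. Alg.}, \textbf{49}, 694--741.
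\item Bento, J. and Montanari, A. (2011). On the trade-off between complexity and correlation decay in structural learning algorithms. ArXiv:1110.1769.
\item Brennecke, C., Schertzer, A., Xu, C. and Yau, H.-T. (2024). The two point function of the SK model without external field at high temperature. \textit{Probab. Math. Phys.}, \textbf{5}, 131--175.
\item Coja-Oghlan, A. and Perkins, W. (2018). Belief propagation on replica symmetric random factor graph models. \textit{Ann. Inst. H. Poincar\'e D}, \textbf{5}, 211--249.
\item Dempster, A.~P. (1972). Covariance selection. \textit{Biometrics}, \textbf{28}, 157--175.
\item De Sanctis, L. (2004). Random multi-overlap structures and cavity fields in diluted spin glasses. \textit{J. Statist. Phys.}, \textbf{117}, 785--799.
\item Franz, S. and Leone, M. (2003). Replica bounds for optimization problems and diluted spin systems. \textit{J. Statist. Phys.}, \textbf{111}, 535--564.
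\item Guerra, F. and Toninelli, F.~L. (2004). The high temperature region of the Viana--Bray diluted spin glass model. \textit{J. Statist. Phys.}, \textbf{115}, 531--555.
\item Janson, S., \L uczak, T. and Ruci\'nski, A. (2000). \textit{Random Graphs}. New York: Wiley.
\item Jayakumar, A., Shukla, S., Vuffray, M., Lokhov, A.~Y. and Misra, S. (2026). Computationally sufficient statistics for Ising models. ArXiv:2602.12449.
\item Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. \textit{Proc. 58th IEEE Symp. Found. Comput. Sci.}, 343--354.
\item Loh, P. and Wainwright, M.~J. (2013). Structure estimation for discrete graphical models: generalized covariance matrices and their inverses. \textit{Ann. Statist.}, \textbf{41}, 3022--3049.
\item Meng, X., Obuchi, T. and Kabashima, Y. (2021). Structure learning in inverse Ising problems using $\ell_2$-regularized linear estimator. \textit{J. Statist. Mech.}, 053403.
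\item Meng, X., Obuchi, T. and Kabashima, Y. (2023). On model selection consistency of Lasso for high-dimensional Ising models. \textit{Proc. 26th Int. Conf. Artif. Intell. Statist.}
\item Nguyen, H.~C. and Berg, J. (2012). Bethe--Peierls approximation and the inverse Ising problem. \textit{J. Statist. Mech.}, P03004.
\item Panchenko, D. (2013). \textit{The Sherrington--Kirkpatrick Model}. New York: Springer.
\item Panchenko, D. and Talagrand, M. (2004). Bounds for diluted mean-fields spin glass models. \textit{Probab. Theory Rel. Fields}, \textbf{130}, 319--336.
\item Ricci-Tersenghi, F. (2012). The Bethe approximation for solving the inverse Ising problem: a comparison with other inference methods. \textit{J. Statist. Mech.}, P08015.
\item Toninelli, F.~L. (2002). About the Almeida--Thouless transition line in the Sherrington--Kirkpatrick mean-field spin glass model. \textit{Europhys. Lett.}, \textbf{60}, 764--767.
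\item Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.}, \textbf{12}, 389--434.
\item Viana, L. and Bray, A.~J. (1985). Phase diagrams for dilute spin glasses. \textit{J. Phys. C}, \textbf{18}, 3037--3051.
\item Wermuth, N. and Marchetti, G.~M. (2017). Generating large Ising models with Markov structure via simple linear relations. ArXiv:1704.01649.
\end{list}}

\end{document}
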